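\documentclass[12pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\setenumerate{label=(\alph*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\M}{\mathbb M}
\newcommand{\Ao}{\mathbf A}
\newcommand{\Bo}{\mathbf B}
\newcommand{\Ro}{\mathbf R}
\newcommand{\So}{\mathbf S}
\newcommand{\No}{\mathbf N}
\newcommand{\Uo}{\mathbf U}
\newcommand{\To}{\mathbf T}
\newcommand{\al}{\alpha}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Beyond the source set: Optimal regularizing networks for solving inverse problems}
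\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularizing networks (RegNets) add a learned correction to a classical regularization $\Bo_\al$ of an operator $\Ao$. Their known convergence rates are inherited from $\Bo_\al$. In this paper, we replace the usual uniform Lipschitz bound on the networks by a bound in a scaled graph norm of $\Ao$, which preserves the order of noise amplification. We show that for every reconstruction method there is such a RegNet which converges wherever that method converges and attains each of its concave convergence rates, signal by signal. This gives necessary and sufficient conditions for admissible sets and for H\"older rates. Further, we give an explicit training procedure for finite ReLU networks. With enough noise-free samples from any bounded signal distribution, it attains every mean rate $\delta^\kappa$, $0<\kappa<1$, that is attainable when the distribution is known. Converse results show that the uniform Lipschitz bound has to be given up. In sparse angle tomography, for example, it permits convergence at only finitely many translates of a Shepp--Logan type phantom, whereas the new RegNets converge at the rate $\delta^{1/2}$, whose exponent is optimal.
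\end{abstract}

\section{Introduction}

We study the recovery of a signal $x$ from data
\begin{equation}\label{eq:ip}
y=\Ao x+\xi,\qquad \norm{\xi}\le\delta .
\end{equation}
Here $\X$ and $\Y$ are real separable Hilbert spaces, $\Ao\colon\X\to\Y$ is linear and bounded, and the noise level $\delta$ is known. Since $\Ao$ may have a kernel and a non-closed range, a reconstruction method has to choose among solutions and to limit the effect of the noise \cite{EHN}.

Schwab, Antholzer and Haltmeier \cite{SAH} proposed to do this with RegNets
\begin{equation}\label{eq:regnet}
\Ro_\al=(\Id+\No_\al)\circ\Bo_\al ,
\end{equation}
where $\Bo_\al$ is a classical regularization and the networks $\No_\al\colon\X\to\X$ are uniformly Lipschitz. They proved convergence on Lipschitz graphs over $\ker(\Ao)^\perp$, and the rate $\delta^{2\mu/(2\mu+1)}$ under conditions on the networks. They left open which sets satisfy these conditions, how to obtain rates when $\Bo_\al$ is Tikhonov regularization, and whether training produces suitable networks.

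As we will see, their conditions force $\Ao^+\Ao x$ to satisfy the classical source condition. For injective $\Ao$, their theorem therefore only gives rates that $\Bo_\al$ has without a network. Our aim is to determine what RegNets can achieve.

\subsection*{Proposed stable RegNets}

We require the networks to be uniformly Lipschitz only with respect to the input norm
\begin{equation}\label{eq:norm}
\norm{z}_\al\coloneqq\max\{\norm{z},\ \norm{\Ao z}/\sqrt\al\},
\end{equation}
and call such RegNets stable. Noise is still amplified by at most $\mathcal O(\al^{-1/2})$. Our results are the following.
\begin{itemize}
\item Every set on which some reconstruction method converges is an admissible set of a stable RegNet (Theorem~\ref{thm:conv}).
\item For every reconstruction method there is a stable RegNet which, with a balancing rule for $\al$, attains all concave rates of that method at all signals simultaneously (Theorem~\ref{thm:main}). The sets that carry a given H\"older rate are characterized in Corollary~\ref{cor:holder}.
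\item A training procedure that uses only noise-free samples produces finite networks with the optimal H\"older rate in the mean, for every bounded signal distribution (Theorem~\ref{thm:train}).
\item Uniformly Lipschitz RegNets with a priori parameter choice are strictly weaker, with respect to both rates and convergence (Theorems~\ref{thm:converse} and~\ref{thm:ct}).
\end{itemize}
The first three results hold for every $\Ao$, and $\Bo_\al$ may be Tikhonov regularization or truncated SVD.

\subsection*{Outline}

Section~\ref{sec:back} fixes the notation and discusses earlier work. Section~\ref{sec:main} contains the results on convergence, rates and training. Section~\ref{sec:special} treats the setting of \cite{SAH} as a special case and determines its limits. Section~\ref{sec:ct} applies the theory to sparse angle tomography, and Section~\ref{sec:concl} gives a summary.

\section{Some background}\label{sec:back}

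\subsection{Regularization of inverse problems}

We compare RegNets with arbitrary methods, which need not be linear or continuous.

\begin{definition}[Reconstruction method]
A method is a family $\So=(\So_\delta)_{\delta>0}$ of maps $\Y\to\X$. Its error and its error envelope at $x\in\X$ are
\[
e_\So(x,\delta)\coloneqq\sup_{\norm{y-\Ao x}\le\delta}\norm{\So_\delta y-x},
\qquad
\bar e_\So(x,\delta)\coloneqq\sup_{t\ge\delta}\frac\delta t\,e_\So(x,t).
\]
The method converges at $x$ if $e_\So(x,\delta)\to0$ as $\delta\to0$. It is $\Lambda$-Lipschitz on signals if every map $\So_\delta\circ\Ao\colon\X\to\X$ is $\Lambda$-Lipschitz.
\end{definition}

A regularization method with admissible set $\M$ consists of continuous maps $\Ro_\al$ and a parameter choice $\al(\delta,y)$, tending to zero with $\delta$, such that $y\mapsto\Ro_{\al(\delta,y)}y$ converges at every $x\in\M$. The choice is a priori if it does not depend on $y$.

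The envelope loses nothing at the level of rates. To see this, \emph{truncate} $\So$ by composing $\So_t$ with the projection onto the ball of radius $1/t$ about zero. This increases neither Lipschitz constants nor, for $t\norm x\le1$, the error $e_\So(x,t)$. It also ensures $e_\So(x,t)\le\norm x+1/t$ for all $t$. For a truncated method we therefore have, as $\delta\to0$,
\begin{equation}\label{eq:env}
\begin{aligned}
e_\So(x,\delta)\to0\ &\Longrightarrow\ \bar e_\So(x,\delta)\to0,\\
e_\So(x,\delta)=\mathcal O(\varphi(\delta))\ &\Longrightarrow\ \bar e_\So(x,\cdot)\le C_x\varphi\ \text{ on }(0,\infty).
\end{aligned}
\end{equation}
Here $\varphi\colon(0,\infty)\to(0,\infty)$ is any nondecreasing concave function, so that $\varphi(t)/t$ is nonincreasing.

Throughout, $\al\in(0,1]$, and $\Bo_\al\colon\Y\to\X$ are linear operators such that, for some $q\ge1$ and all $x,y,\al$,
\begin{equation}\label{eq:filter}
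\norm{\Bo_\al y}_\al\le\frac q{\sqrt\al}\norm y,
\qquad
\norm{(\Id-\Bo_\al\Ao)x}_\al\le q\norm x .
\end{equation}
A filter-based regularization $\Bo_\al=g_\al(\Ao^*\Ao)\Ao^*$ satisfies \eqref{eq:filter} under the usual bounds $|g_\al(\lambda)|\le C/\al$, $|\lambda g_\al(\lambda)|\le C$ and $\sqrt\lambda\,|1-\lambda g_\al(\lambda)|\le C\sqrt\al$. The last bound means qualification at least $1/2$. For Tikhonov regularization and truncated SVD one can take $q=1$.

\subsection{Adapted RegNets}

Let $\No\colon\X\to\ker(\Ao)$ be Lipschitz, so that $\Id+\No$ is a null space network \cite{null}. In \cite{SAH}, the family $(\No_\al)$ is called adapted if it is uniformly Lipschitz and $\No_\al\Bo_\al\Ao z\to\No z$ for all $z\in\ker(\Ao)^\perp$. For filter-based $\Bo_\al$, Theorem~3.2 of \cite{SAH} shows that \eqref{eq:regnet} then has the admissible set
\begin{equation}\label{eq:graph}
\M_\No\coloneqq(\Id+\No)(\ker(\Ao)^\perp).
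\end{equation}
Theorem~3.6 of \cite{SAH} gives the rate $\delta^{2\mu/(2\mu+1)}$ at $x\in\M_\No$ under four assumptions:
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item $\al\asymp\delta^{2/(2\mu+1)}$;
\item $\inf_{\norm w\le\rho}\norm{x-\No_\al\Bo_\al\Ao x-(\Ao^*\Ao)^\mu w}=\mathcal O(\al^\mu)$;
\item $\norm{\Bo_\al\Ao\No_\al\Bo_\al\Ao x}=\mathcal O(\al^\mu)$;
\item $(\Bo_\al)$ has qualification at least $\mu$.
\end{enumerate}

\subsection{Related work}

Boink, Haltmeier, Holman and Schwab \cite{Boink} extend RegNets to nonlinear problems. They keep the uniform Lipschitz bound and transfer an assumed rate of the initial regularization. Frikel, G\"oppel and Haltmeier \cite{Frikel} prove convergence and rates for data-proximal networks, with calmness at the exact solutions in place of the Lipschitz bound. Their limiting solutions are again selected by a null space network. See \cite{Hwang} for a recent account. To our knowledge, none of these results compares RegNets with arbitrary methods or derives optimal rates from a training procedure.

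Several of our tools are known. The two-point argument of Lemma~\ref{lem:two} is classical in optimal recovery; see \cite{decoders}. Its Lipschitz form underlies the accuracy--stability trade-offs in \cite{kernel,Keltsch}. Lipschitz extension has been used to construct stable decoders on a fixed model set \cite{Jiang,Cohen}, and for regression \cite{Zaichyk}. Lemma~\ref{lem:ext} is a standard type of consequence of Kirszbraun's theorem; compare \cite{Minty}. Its finite version uses the formula of Azagra, Le Gruyer and Mudarra \cite{Azagra}, which is applied to Lipschitz networks in \cite{Murari}. The parameter choice is Lepskii's balancing principle \cite{Lepskii,MP}. Removing conflicting samples by a matching comes from metric and robust classification \cite{GKK,Yang}.

Our contribution is to combine these tools through a tolerance that depends on the signal. This makes the comparison pointwise, and it allows the training to compete with all methods at once. Theorem~\ref{thm:converse} is a counterpart, for nonlinear methods, of the Besov space converse results for filters in \cite{HW}.

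\section{Convergence and convergence rates of stable RegNets}\label{sec:main}

\subsection{Convergence}

\begin{definition}[Stable RegNet]
The family \eqref{eq:regnet} is stable if there is $L$ such that
\[
\norm{\No_\al z-\No_\al z'}\le L\norm{z-z'}_\al\qquad\text{for all }z,z',\al .
\]
Its bias at $x$ is $b_\al(x)\coloneqq\norm{\Ro_\al\Ao x-x}$.
\end{definition}

Uniformly Lipschitz RegNets are stable. For a stable RegNet and $\norm{y-\Ao x}\le\delta$, the first bound in \eqref{eq:filter} gives
\begin{equation}\label{eq:basic}
\norm{\Ro_\al y-x}\le b_\al(x)+q(1+L)\frac\delta{\sqrt\al}.
\end{equation}

The RegNets that we construct have the form used for the continued SVD in \cite{SAH},
\begin{equation}\label{eq:arch}
\No_\al=(\Id-\Bo_\al\Ao)\Uo_\al,
\qquad
\norm{\Uo_\al z-\Uo_\al z'}\le\ell\norm{z-z'}_\al .
\end{equation}
They are stable with $L=q\ell$ and satisfy
\begin{equation}\label{eq:split}
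\Ro_\al y-x=\Bo_\al(y-\Ao x)+(\Id-\Bo_\al\Ao)(\Uo_\al\Bo_\al y-x).
\end{equation}
For $\norm{y-\Ao x}\le\delta$, it follows from \eqref{eq:filter} that
\begin{equation}\label{eq:err}
\norm{\Ro_\al y-x}_\al\le(q+\ell q^2)\frac\delta{\sqrt\al}+q\norm{\Uo_\al\Bo_\al\Ao x-x}.
\end{equation}
The next three lemmas produce networks for which the last term is small.

\begin{lemma}\label{lem:two}
Let $\So$ be a method, $t>0$ and $h=x-x'$.
\begin{enumerate}
\item If $\norm{\Ao h}\le2t$, then $\norm h\le e_\So(x,t)+e_\So(x',t)$.
\item If $\So_t\circ\Ao$ is $\Lambda$-Lipschitz and $h_1\in\X$ satisfies $\norm{\Ao(h-h_1)}\le2t$, then $\norm h\le e_\So(x,t)+e_\So(x',t)+\Lambda\norm{h_1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply $\So_t\circ\Ao$ to $x-(h-h_1)/2$ and to $x'+(h-h_1)/2$, with $h_1=0$ in case (a). These points differ by $h_1$, and their data lie within $t$ of $\Ao x$ and $\Ao x'$, respectively.
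\end{proof}

\begin{definition}[Tolerance]
The tolerance of a method $\So$ at $x$ is
\[
\tau_\al(x)\coloneqq\inf\{r>0\mid 4q\,\bar e_\So(x,r\sqrt\al)\le r\}\in[0,\infty].
\]
\end{definition}

\begin{lemma}\label{lem:pair}
Let $h=x-x'$ satisfy $\norm h>\max\{\tau_\al(x),\tau_\al(x')\}$. Then:
\begin{enumerate}
\item $\norm h\le\norm{\Ao\Bo_\al\Ao h}/\sqrt\al$.
\item If $\So$ is $\Lambda$-Lipschitz on signals, then $\norm h\le2\Lambda\norm{\Bo_\al\Ao h}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the definitions of the tolerance and the envelope,
\begin{equation}\label{eq:lin}
e_\So(x,t)+e_\So(x',t)\le\frac t{2q\sqrt\al}\qquad\text{for all }t\ge\sqrt\al\norm h .
\end{equation}
Put $h_1=\Bo_\al\Ao h$. By \eqref{eq:filter}, $\norm{\Ao(h-h_1)}\le q\sqrt\al\norm h$.

For (a), take $t=\max\{\sqrt\al\norm h,\norm{\Ao h}/2\}$. Lemma~\ref{lem:two}(a) and \eqref{eq:lin} give $t\ge2q\sqrt\al\norm h$. Hence $t=\norm{\Ao h}/2$, and
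\[
4q\sqrt\al\norm h\le\norm{\Ao h}\le\norm{\Ao h_1}+q\sqrt\al\norm h ,
\]
which implies the claim. For (b), take $t=q\sqrt\al\norm h$. Lemma~\ref{lem:two}(b) and \eqref{eq:lin} give $\norm h\le\norm h/2+\Lambda\norm{h_1}$.
\end{proof}

We use the Kirszbraun--Valentine theorem: a $1$-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a $1$-Lipschitz extension to the whole space. Separability is not required; see \cite{Azagra}.

\begin{lemma}\label{lem:ext}
Let $\To$ be a bounded linear map from $\X$ to a Hilbert space $H$. Let $z_i,x_i\in\X$ and $r_i\in[0,\infty)$, for $i$ in a set $I\ne\emptyset$, satisfy
\begin{equation}\label{eq:compat}
\norm{x_i-x_j}\le\max\{r_i,\ r_j,\ \norm{\To(z_i-z_j)}\}\qquad\text{for all }i,j .
\end{equation}
Then there is $\Uo\colon\X\to\X$ with
\[
\norm{\Uo z-\Uo z'}\le\norm{\To(z-z')},\qquad \norm{\Uo z_i-x_i}\le r_i .
\]
If $I$ is finite, $\Uo$ can be taken to be a finite ReLU network between two linear layers of finite rank, with values in the convex hull of the $x_i$.
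\end{lemma}

\begin{proof}
Let $(u_i)$ be the standard basis of $\ell^2(I)$ and put $\zeta_i=(\To z_i,r_iu_i)\in H\oplus\ell^2(I)$. Then $\norm{x_i-x_j}\le\norm{\zeta_i-\zeta_j}$. Extend $\zeta_i\mapsto x_i$ to a $1$-Lipschitz map $F$ and set $\Uo z=F(\To z,0)$. Both estimates follow.

For finite $I$ we specify $F$. For a probability vector $\lambda$ write $x_\lambda=\sum\lambda_ix_i$ and $\zeta_\lambda=\sum\lambda_i\zeta_i$. Set $F(\zeta)=x_\lambda$, where $\lambda$ minimizes
\begin{equation}\label{eq:qp}
\norm{2\zeta-\zeta_\lambda}^2+\norm{x_\lambda}^2+\sum_i\lambda_i\bigl(\norm{\zeta_i}^2-\norm{x_i}^2\bigr).
\end{equation}
If $\lambda,\lambda'$ are minimizers for $\zeta,\zeta'$, adding their variational inequalities gives
\[
\norm{x_\lambda-x_{\lambda'}}^2\le2\langle\zeta-\zeta',\zeta_\lambda-\zeta_{\lambda'}\rangle-\norm{\zeta_\lambda-\zeta_{\lambda'}}^2\le\norm{\zeta-\zeta'}^2 .
\]
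So $F$ is well defined and $1$-Lipschitz. For $\zeta=\zeta_i$, the derivative of \eqref{eq:qp} at the $i$th vertex towards the $j$th vertex is $\norm{\zeta_i-\zeta_j}^2-\norm{x_i-x_j}^2\ge0$. By convexity, $F(\zeta_i)=x_i$.

Finally, $\Uo z$ depends only on the vector $\eta=(\langle\To z,\To z_i\rangle)_i$. For each possible support of $\lambda$, the optimality conditions are linear equations and inequalities in $(\eta,\lambda)$. Hence the graph of the continuous map $\eta\mapsto\Uo z$ is a finite union of polyhedra, and the map is piecewise affine. Every continuous piecewise affine map between finite-dimensional spaces is a finite ReLU network \cite[Theorem~2.1]{Arora}.
\end{proof}

Given a method $\So$, apply Lemma~\ref{lem:ext} with $\To=\Ao/\sqrt\al$ to all triples $(\Bo_\al\Ao x,x,\tau_\al(x))$ with $\tau_\al(x)<\infty$. Condition \eqref{eq:compat} holds by Lemma~\ref{lem:pair}(a). If there are no such triples, put $\Uo_\al=0$. We obtain networks \eqref{eq:arch} with $\ell=1$ and
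\begin{equation}\label{eq:fit}
\norm{\Uo_\al\Bo_\al\Ao x-x}\le\tau_\al(x),\qquad b_\al(x)\le q\,\tau_\al(x)\qquad\text{for all }x\in\X .
\end{equation}
We call the resulting family a RegNet \emph{associated with} $\So$.

\begin{theorem}[Admissible sets]\label{thm:conv}
For $\M\subseteq\X$ the following are equivalent.
\begin{enumerate}
\item Some method converges at every $x\in\M$.
\item There is a stable RegNet which is a regularization method with admissible set $\M$, for every a priori choice with $\al\to0$ and $\delta^2/\al\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (b) implies (a). Given (a), truncate the method and take an associated RegNet. For $x\in\M$ and fixed $r>0$, \eqref{eq:env} shows that $4q\bar e_\So(x,r\sqrt\al)\le r$ for small $\al$. Thus $\tau_\al(x)\to0$, and (b) follows from \eqref{eq:fit} and \eqref{eq:basic}.
\end{proof}

\subsection{Convergence rates}

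Different signals need different values of $\al$, so we choose $\al$ from the data.

\begin{definition}[Balancing rule]
For a RegNet \eqref{eq:arch} and $0<\delta\le1$, put $\gamma=2q+\ell q^2$, $K=\lfloor\log_2(1/\delta)\rfloor$ and $\al_k=4^k\delta^2$. Let $k^\star$ be the largest $k\in\{0,\dots,K\}$ with
\[
\norm{\Ro_{\al_k}y-\Ro_{\al_j}y}_{\al_j}\le2\gamma\,2^{-j}\qquad\text{for }0\le j\le k ,
\]
and set $\al^\star(\delta,y)\coloneqq\al_{k^\star}$.
\end{definition}

\begin{lemma}\label{lem:bal}
Let $\norm{y-\Ao x}\le\delta$ and $0\le k\le K$. If $\norm{\Uo_{\al_j}\Bo_{\al_j}\Ao x-x}\le2^{-j}$ for $0\le j\le k$, then
\[
\norm{\Ro_{\al^\star}y-x}\le3\gamma\,2^{-k},\qquad\norm{\Ao(\Ro_{\al^\star}y-x)}\le3\gamma\,\delta .
\]
\end{lemma}

\begin{proof}
Since $\delta/\sqrt{\al_j}=2^{-j}$, \eqref{eq:err} gives $\norm{\Ro_{\al_j}y-x}_{\al_j}\le\gamma2^{-j}$ for $j\le k$. As $\norm\cdot_{\al_j}\le2^{k-j}\norm\cdot_{\al_k}$, we also have $\norm{\Ro_{\al_k}y-x}_{\al_j}\le\gamma2^{-j}$. Hence $k^\star\ge k$. The inequality defining $k^\star$, with $j=k$, now gives $\norm{\Ro_{\al^\star}y-x}_{\al_k}\le3\gamma2^{-k}$. This contains both assertions.
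\end{proof}

\begin{theorem}[Pointwise optimal rates]\label{thm:main}
Let $\So$ be any method and $(\Ro_\al)$ an associated RegNet. For all $x\in\X$ and $\delta\in(0,1]$ with $4q\bar e_\So(x,\delta)\le1$, and all $y$ with $\norm{y-\Ao x}\le\delta$,
\begin{equation}\label{eq:main}
\norm{\Ro_{\al^\star}y-x}\le72q^3\max\{\bar e_\So(x,\delta),\delta\},
\qquad
\norm{\Ao\Ro_{\al^\star}y-y}\le10q^2\delta .
\end{equation}
In particular, for every method there is one stable RegNet with the following property. For every $x$ and every nondecreasing concave $\varphi>0$ such that the method has error $\mathcal O(\varphi(\delta))$ at $x$, the RegNet with the balancing rule has error $\mathcal O(\varphi(\delta))$ at $x$.
\end{theorem}

\begin{proof}
Let $k\le K$ be the largest index with $4q\bar e_\So(x,\delta)\le2^{-k}$. Then $2^{-k}\le2\max\{4q\bar e_\So(x,\delta),\delta\}$. For $j\le k$ we have $2^{-j}\sqrt{\al_j}=\delta$, and therefore $\tau_{\al_j}(x)\le2^{-j}$. By \eqref{eq:fit}, Lemma~\ref{lem:bal} applies. Since $\gamma\le3q^2$, it gives \eqref{eq:main}. For the last claim, truncate the method first and use \eqref{eq:env} and $\delta=\mathcal O(\varphi(\delta))$.
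\end{proof}

The proof also works with a smaller $K$. Taking $2^{-K}\asymp\delta\log(e/\delta)$ enforces $\al^\star\to0$. It replaces $\delta$ inside the maximum in \eqref{eq:main} by a multiple of $\delta\log(e/\delta)$.

\begin{corollary}[Sets with a H\"older rate]\label{cor:holder}
Let $\mu>0$, $\kappa=2\mu/(2\mu+1)$ and $\M\subseteq\X$. The following are equivalent.
\begin{enumerate}
\item Some method has error $\mathcal O(\delta^\kappa)$ at every $x\in\M$.
\item There is a function $c\colon\M\to[0,\infty)$ such that
\[
\norm{x-x'}\le(c(x)+c(x'))\norm{\Ao x-\Ao x'}^\kappa\qquad\text{for all }x,x'\in\M .
\]
\item Some stable RegNet has $b_\al(x)=\mathcal O(\al^\mu)$ at every $x\in\M$.
\item Some stable RegNet has error $\mathcal O(\delta^\kappa)$ at every $x\in\M$ whenever $\al\asymp\delta^{2/(2\mu+1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume (a). After truncation, $\bar e_\So(x,t)\le c(x)t^\kappa$ for all $t>0$ and $x\in\M$. Lemma~\ref{lem:two}(a) with $t\downarrow\norm{\Ao x-\Ao x'}/2$ gives (b). Moreover, $\tau_\al(x)\le(4qc(x))^{2\mu+1}\al^\mu$, so \eqref{eq:fit} gives (c). By \eqref{eq:basic}, (c) implies (d), which implies (a).

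Finally, assume (b). Among the $x'\in\M$ with $\norm{\Ao x'-y}\le\delta$, let $\So_\delta y$ be one for which $c(x')$ is within $1$ of the infimum. Put $\So_\delta y=0$ if there is none. Then $e_\So(x,\delta)\le(2c(x)+1)(2\delta)^\kappa$ on $\M$, which is (a).
\end{proof}

\subsection{Network training}

An associated RegNet is built from the method it competes with. We now build one from samples alone.

\begin{definition}[Trained RegNet]\label{def:train}
Given $x_1,\dots,x_n\in\X$ and $\al$, put $z_i=\Bo_\al\Ao x_i$ and $\To=\Ao/\sqrt\al$.
\begin{enumerate}
\item Call $\{i,j\}$ a conflict if $\norm{x_i-x_j}>\norm{\To(z_i-z_j)}$.
\item Go through the conflicts by decreasing $\norm{x_i-x_j}$, breaking ties lexicographically. Select a conflict if it is disjoint from all those selected before.
\item For each selected conflict set $r_i(\al)=r_j(\al)=\norm{x_i-x_j}$. For all other indices set $r_i(\al)=0$.
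\item Let $\Uo_\al$ be the finite network of Lemma~\ref{lem:ext} for the triples $(z_i,x_i,r_i(\al))$, and define $\Ro_\al$ by \eqref{eq:regnet} and \eqref{eq:arch}, with $\ell=1$.
\end{enumerate}
For $0<\delta\le1/2$, the trained method is $\widehat\So_\delta y\coloneqq\Ro_{\al^\star(2\delta,y)}y$.
\end{definition}

Every conflict is selected or meets one selected earlier, so \eqref{eq:compat} holds and step (d) is justified. Training amounts to sorting the pairs of samples. Evaluating $\Uo_\al$ amounts to solving the convex quadratic program \eqref{eq:qp}.

Let $\pi$ be a Borel probability measure on the closed unit ball of $\X$; other bounded distributions are covered by scaling. For $1\le p<\infty$, the best mean error attainable with knowledge of $\pi$ is
\[
\mathcal E_p(\delta)\coloneqq\inf_\So\norm{e_\So(\cdot,\delta)}_{L^p(\pi)}\le1 .
\]
Integrals of errors are upper integrals, that is, infima over measurable majorants. Further, put
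\[
\varepsilon_n(\delta)\coloneqq\inf\sum_m\pi_m\exp(-n\pi_m/8),\qquad \pi_m\coloneqq\pi(\Ao^{-1}Q_m),
\]
where the infimum is over countable Borel partitions $(Q_m)$ of $\Y$ into cells of diameter at most $\delta$. By dominated convergence, $\varepsilon_n(\delta)\to0$ as $n\to\infty$. If $\Ao(\supp\pi)$ is covered by $N$ sets of diameter at most $\delta$, then
\begin{equation}\label{eq:cover}
\varepsilon_n(\delta)\le3N/n ,
\end{equation}
because $s\exp(-ns/8)\le3/n$ for $s\ge0$.

\begin{theorem}[Rates for trained RegNets]\label{thm:train}
Let $x_1,\dots,x_n$ be independent samples from $\pi$. With an absolute constant $C$, for all $1\le p<\infty$ and $0<\delta\le1/2$,
\begin{equation}\label{eq:train}
\Bigl(\mathbb E\int e_{\widehat\So}(x,\delta)^p\,d\pi(x)\Bigr)^{1/p}
\le Cq^3\Bigl(\sum_{j\ge0}2^{-j}\mathcal E_p(2^j\delta)+\delta+\varepsilon_n(\delta)^{1/p}\Bigr).
\end{equation}
If $n=n(\delta)$ is so large that $\varepsilon_n(\delta)\le\delta^p$, the following hold.
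\begin{enumerate}
\item If $\Ao$ is injective on a Borel set of full $\pi$-measure, then the left side of \eqref{eq:train} tends to zero as $\delta\to0$.
\item If $\mathcal E_p(\delta)=\mathcal O(\delta^\kappa)$ with $0<\kappa<1$, then the left side of \eqref{eq:train} is $\mathcal O(\delta^\kappa)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: a competitor.} For each $j\ge0$ choose a map that nearly attains $\mathcal E_p(2^j\delta)$, and use it as $\So_t$ for $2^{j-1}\delta<t\le2^j\delta$. Define $\So_t$ arbitrarily for $t\le\delta/2$. Then $\bar e_\So(x,\delta)\le\sum_{j\ge0}2^{1-j}e_\So(x,2^j\delta)$. By Minkowski's inequality, we can arrange that there is a Borel function $E\ge8q\,\bar e_\So(\cdot,\delta)$ with
\begin{equation}\label{eq:E}
\norm E_{L^p(\pi)}\le16q\sum_{j\ge0}2^{-j}\mathcal E_p(2^j\delta)+\delta .
\end{equation}
Let $\al_j$ and $K$ belong to the balancing rule with noise level $2\delta$. Since $\bar e_\So(x,2\delta)\le2\bar e_\So(x,\delta)$,
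\begin{equation}\label{eq:Etau}
E(x)\le2^{-j}\quad\Longrightarrow\quad\tau_{\al_j}(x)\le2^{-j}.
\end{equation}
Put $P_j=\pi(E>2^{-j})$.

\emph{Step 2: few samples are badly fitted.} Consider a conflict selected for $\al_j$ whose members are more than $2^{-j}$ apart. By Lemma~\ref{lem:pair}(a), one member has tolerance greater than $2^{-j}$. Selected conflicts are disjoint, so \eqref{eq:Etau} yields
\[
\#\{i\mid r_i(\al_j)>2^{-j}\}\le2\,\#\{i\mid E(x_i)>2^{-j}\}.
\]
Fix $k\le K$. Call $i$ good if $E(x_i)\le2^{-k}$ and $r_i(\al_j)\le2^{-j}$ for all $j\le k$, and bad otherwise. The expected number of bad indices is at most $3n\sum_{j\le k}P_j$.

\emph{Step 3: new signals.} Fix a partition $(Q_m)$ as above. Suppose that $E(x)\le2^{-k}$ and that the cell of $\Ao x$ contains $\Ao x_i$ for a good $i$. Lemma~\ref{lem:two}(a) with $t=\delta$ gives $\norm{x-x_i}\le2^{-k}$. If $\norm{y-\Ao x}\le\delta$, then $\norm{y-\Ao x_i}\le2\delta$, and Lemma~\ref{lem:bal} gives $\norm{\widehat\So_\delta y-x_i}\le3\gamma2^{-k}$. Hence
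\[
Z\coloneqq e_{\widehat\So}(x,\delta)/(4\gamma)\le2^{-k}.
\]

A cell $Q_m$ without a good index contains either at most $n\pi_m/2$ of the training data or more than $n\pi_m/2$ bad ones. By the Chernoff bound, the first event has probability at most $\exp(-n\pi_m/8)$. The total mass $\sum\pi_m$ of the cells of the second kind is at most $2/n$ times the number of bad indices. Let $x$ be drawn from $\pi$, independently of the samples. Taking the infimum over partitions, we obtain the bound
\[
\mathbb P(Z>2^{-k})\le P_k+6\sum_{j\le k}P_j+\varepsilon_n(\delta)\le7\sum_{j\le k}P_j+\varepsilon_n(\delta)
\]
for the outer probability.

\emph{Step 4: summation.} Each $\Uo_\al$ takes values in the unit ball. So \eqref{eq:split} gives $e_{\widehat\So}(x,\delta)\le3q$, and $Z\le1$. Consequently
\[
Z^p\le2^{-Kp}+\sum_{k=1}^K2^{-(k-1)p}\,\mathbf 1\{Z>2^{-k}\}.
\]
We have $2^{-K}\le4\delta$, $\sum_{k\ge j}2^{-kp}\le2\cdot2^{-jp}$ and $\sum_j2^{-jp}P_j\le2\int E^pd\pi$. Therefore
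\[
\mathbb EZ^p\le(4\delta)^p+2\varepsilon_n(\delta)+28\cdot2^p\int E^p\,d\pi .
\]
Together with \eqref{eq:E} and $\gamma\le3q^2$, this proves \eqref{eq:train}.

Claim (b) follows by summing a geometric series. For (a), let $\eta>0$ and choose a compact subset $G$ of the unit ball with $\pi(G)>1-\eta$ on which $\Ao$ is injective. The inverse of $\Ao|_G$ is uniformly continuous. Consider the method that returns an element $x'\in G$ with $\norm{\Ao x'-y}\le\delta$, or zero if there is none. Its error tends to zero uniformly on $G$ and is at most $2$ on the unit ball. Thus $\limsup_{\delta\to0}\mathcal E_p(\delta)\le2\eta^{1/p}$. Hence $\mathcal E_p(\delta)\to0$, and (a) follows by dominated convergence.
\end{proof}

The injectivity in (a) is necessary for any method. Indeed, convergence in the mean gives convergence almost everywhere along a sequence of noise levels, and Lemma~\ref{lem:two}(a) then gives injectivity on a set of full measure.

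\section{Special cases}\label{sec:special}

\subsection{Adapted RegNets and Tikhonov regularization}

Let $\Bo_\al$ be filter-based. Adapted RegNets are stable, and their bias tends to zero on $\M_\No$. Under (A2)--(A4) it is $\mathcal O(\al^\mu)$ by \cite[Lemma~3.5]{SAH}. For filters satisfying \eqref{eq:filter}, both theorems of \cite{SAH} are thus instances of \eqref{eq:basic}. The next result identifies the signals to which their rate theorem can apply.

\begin{proposition}[Source sets of adapted RegNets]\label{prop:source}
Let $x=z+\No z$ with $z\in\ker(\Ao)^\perp$, and assume (A4). Some family adapted to $\No$ satisfies (A2) and (A3) at $x$ if and only if $z=(\Ao^*\Ao)^\mu w$ with $\norm w\le\rho$.
\end{proposition}

\begin{proof}
Since $\Ao x=\Ao z$, adaptedness gives $x-\No_\al\Bo_\al\Ao x\to z$. By (A2), $z$ lies in the closure of $\{(\Ao^*\Ao)^\mu w\mid\norm w\le\rho\}$. This set is weakly compact and hence closed.

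Conversely, take $\No_\al=\No$, as in \cite[Section~4.2]{SAH}. The expression in (A3) vanishes. The one in (A2) is at most $\norm{\No z-\No\Bo_\al\Ao z}=\mathcal O(\al^\mu)$.
\end{proof}

Corollary~\ref{cor:holder}, in contrast, requires no smoothness of $x$. It also answers the question about Tikhonov regularization. In that case the RegNet \eqref{eq:arch} is
\[
\Ro_\al y=\operatorname*{arg\,min}_{x\in\X}\ \norm{\Ao x-y}^2+\al\norm{x-\Uo_\al\Bo_\al y}^2 .
\]
With suitable networks it attains every H\"older rate that any method attains. Condition (A3) is not needed, and there is no saturation at $\mu=1$.

\subsection{Uniformly Lipschitz RegNets}

If all $\No_\al$ are $L$-Lipschitz and $\al$ is chosen a priori, then the RegNet is $(1+L)(1+q)$-Lipschitz on signals. Such RegNets are optimal among all methods with this kind of bound.

\begin{theorem}[Optimality of uniformly Lipschitz RegNets]\label{thm:lip}
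Let $\So$ be $\Lambda$-Lipschitz on signals. Then there is a RegNet \eqref{eq:arch} with $2q\Lambda$-Lipschitz networks $\No_\al$ that satisfies \eqref{eq:fit}, and also \eqref{eq:main} with constants depending only on $q$ and $\Lambda$. Consequently, if the method in Theorem~\ref{thm:conv}(a) or Corollary~\ref{cor:holder}(a) is Lipschitz on signals, then the RegNet there can be taken uniformly Lipschitz.
\end{theorem}

\begin{proof}
Use $\To=2\Lambda\Id$ and Lemma~\ref{lem:pair}(b) in the construction of the associated RegNet. This gives \eqref{eq:fit} with $2\Lambda$-Lipschitz maps $\Uo_\al$. The remaining proofs apply with $\ell=2\Lambda$.
\end{proof}

This already goes beyond Proposition~\ref{prop:source}. Let $V$ be a finite-dimensional space of arbitrarily rough signals with $V\cap\ker(\Ao)=\{0\}$. Least squares on $V$ is Lipschitz on signals and has error $\mathcal O(\delta)$ on $V$. Hence a uniformly Lipschitz RegNet with the balancing rule also has error $\mathcal O(\delta)$ there.

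\subsection{Signals at unknown positions}

Smoothness becomes necessary again for this class as soon as the position of the signal is unknown. Let $\Omega\subset\R^d$ be bounded and open, and let $\X=L^2(\Omega)$, with functions extended by zero. Assume that
\begin{equation}\label{eq:smooth}
\norm{\Ao h}\le C\norm h_{H^{-a}(\R^d)}\qquad\text{for some }a>0\text{ and all }h\in\X .
\end{equation}
For compactly supported $x\in L^2(\R^d)$ write $x_v=x(\cdot-v)$. We call $v$ allowed if $\supp x_v\subset\Omega$.

\begin{theorem}[Converse result]\label{thm:converse}
Let $0<s<1$, and let $\So$ be Lipschitz on signals. Suppose that $e_\So(x_v,\delta)=\mathcal O(\delta^{s/(s+a)})$ for each $v$ in a set of allowed shifts of positive Lebesgue measure. Then $\norm{x-x_u}=\mathcal O(|u|^s)$ as $u\to0$, that is, $x\in B^s_{2,\infty}(\R^d)$.
\end{theorem}

\begin{proof}
Put $\kappa=s/(s+a)$ and $\omega(r)=\sup_{|u|\le r}\norm{x-x_u}$. By countable subadditivity there are $c,\delta_0,r_0>0$ and a bounded set $W$ of allowed shifts, of positive outer measure, such that for all $v\in W$
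\[
e_\So(x_v,t)\le ct^\kappa\quad\text{for }t\le\delta_0,\qquad\operatorname{dist}(\supp x_v,\partial\Omega)>r_0 .
\]
Choose a smooth function $\phi$, supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil a\rceil$. Then $|1-\hat\phi(\xi)|\le C|\xi|^a$. Put $\phi_r=r^{-d}\phi(\cdot/r)$.

Let $v,v'\in W$ with $h=x_v-x_{v'}\ne0$, and let $u=v-v'$. For $r\le r_0$, the function $h_1=\phi_r*h$ belongs to $\X$. By \eqref{eq:smooth} and $\int\nabla\phi_r=0$,
\[
\norm{\Ao(h-h_1)}\le Cr^a\norm h,\qquad
\norm{h_1}\le|u|\,\norm{\nabla\phi_r*x}\le C\frac{|u|}r\,\omega(r).
\]
Since $\norm h\le2\norm x$, we have $t\coloneqq Cr^a\norm h\le\delta_0$ for all small $r$, uniformly in $v,v'$. Lemma~\ref{lem:two}(b) gives
\[
\norm h\le2c\,(Cr^a\norm h)^\kappa+C\Lambda\frac{|u|}r\,\omega(r).
\]
One of the two terms is at least $\norm h/2$, and $a\kappa/(1-\kappa)=s$. Hence
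\[
\norm{x-x_u}\le C_1\frac{|u|}r\,\omega(r)+C_2r^s\qquad\text{for all }u\in W-W\text{ and all small }r .
\]
By continuity in $u$, this extends to $\overline W-\overline W$. By Steinhaus' theorem, that set contains a ball about zero. So there is $r_1>0$ such that
\[
\omega(\theta r)\le C_1\theta\,\omega(r)+C_2r^s\qquad\text{for }0<r\le r_1,\ 0<\theta<1 .
\]
We conclude by the iteration familiar from elliptic regularity theory. Fix $\theta$ with $C_1\theta^{1-s}\le1/2$. The numbers $m_k=\omega(\theta^kr_1)/(\theta^kr_1)^s$ satisfy $m_{k+1}\le m_k/2+C_2\theta^{-s}$, so they are bounded. Since $\omega$ is monotone, $\omega(r)=\mathcal O(r^s)$.
\end{proof}

Suppose now that the two sides of \eqref{eq:smooth} are equivalent norms. If $s<a$ and $\Bo_\al$ is filter-based, then the conclusion implies that $\Bo_\al$ alone has the same rate. Indeed, for $\norm w=1$ the function $g=(\Id-\Bo_\al\Ao)w$ satisfies $\norm g\le q$ and $\norm g_{H^{-a}}\le C\sqrt\al$. Splitting $x_v\in B^s_{2,\infty}$ at the frequency $1/r$ gives
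\[
|\langle(\Id-\Bo_\al\Ao)x_v,w\rangle|=|\langle x_v,g\rangle|\le C(r^s+\sqrt\al\,r^{s-a}).
\]
With $r=\al^{1/(2a)}$, the bias of $\Bo_\al$ is $\mathcal O(\al^{s/(2a)})$, which gives the rate $\delta^{s/(s+a)}$.

For example, let $x$ be the indicator function of a ball, so that $\norm{x-x_u}\asymp|u|^{1/2}$ for small $u$. By Theorem~\ref{thm:converse}, uniformly Lipschitz RegNets with a priori parameter choice cannot exceed the exponent $1/(1+2a)$ on a set of shifts of positive measure. On the other hand, testing against smooth functions that equal the coordinates on $\Omega$ gives $|v-v'|\le C\norm{\Ao(x_v-x_{v'})}$. By Corollary~\ref{cor:holder}, a stable RegNet attains the exponent $1/2$ at all allowed shifts, however large $a$ is.

\section{Tomographic example}\label{sec:ct}

We consider a continuous version of the sparse angle problem studied numerically in \cite{SAH}.

\subsection{Setting}

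Let $D\subset\R^2$ be the open unit disc, and let $\theta_1,\dots,\theta_m$, $m\ge3$, be pairwise non-parallel unit vectors. Put $\X=L^2(D)$, $\Y=L^2(-1,1)^m$ and $\Ao=(\Ao_1,\dots,\Ao_m)$, where
\[
(\Ao_jx)(s)=w(s)^{-1/2}\int x(s\theta_j+t\theta_j^\perp)\,dt,\qquad w(s)=2\sqrt{1-s^2}.
\]
It is classical that $\Ao$ has closed range \cite{HS}. Indeed, $\Ao_j\Ao_j^*=\Id$, and for $i\ne j$ the integral kernel of $\Ao_i\Ao_j^*$ is bounded by a multiple of the square integrable function $(w(s)w(s'))^{-1/2}$. So $\Ao\Ao^*-\Id$ is compact, and $\Ao^+$ is bounded.

A \emph{phantom} is a nonzero finite linear combination of indicator functions of ellipses, with support in $\frac12D$. Let $\mathcal P$ be one of the following sets:
\begin{itemize}
\item all phantoms that are translates of a fixed phantom $x$ with $\int x\ne0$ and $\norm x\le1$;
\item all phantoms $c\,\mathbf 1_G$, where $1/2\le c\le1$ and $G$ is an ellipse with semi-axes at least $1/10$.
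\end{itemize}

\subsection{Reconstruction results}

\begin{theorem}[Sparse angle tomography]\label{thm:ct}\leavevmode
\begin{enumerate}
\item A method that is Lipschitz on signals converges at only finitely many of the phantoms that are translates of a given one. In particular, every set \eqref{eq:graph} contains only finitely many of them.
\item There is a stable RegNet with error $\mathcal O(\delta^{1/2})$ uniformly on $\mathcal P$, both for $\al=\delta$ and for the balancing rule. For every distribution on $\mathcal P$, the trained RegNet with $n\ge\delta^{-13}$ has mean error $\mathcal O(\delta^{1/2})$.
\item No method has error $\mathcal O(\delta^\kappa)$ uniformly on $\mathcal P$ for any $\kappa>1/2$. If $\So$ has uniform error $\mathcal O(\delta^{1/2})$, then for each $\epsilon>0$ the Lipschitz constant of $\So_\delta\circ\Ao$ is at least $c_\epsilon\delta^{-1/2+\epsilon}$ for small $\delta$, with $c_\epsilon>0$.
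\end{enumerate}
\end{theorem}

\begin{proof}
Let $x$ be a phantom, let $x_v,x_{v'}$ be distinct translates that are phantoms, and put $h=x_v-x_{v'}$ and $u=v-v'$. We first show that
\begin{equation}\label{eq:shift}
\norm h\ge c_0|u|^{1/2},\qquad\norm{\Ao h}\le C_\beta|u|^\beta\quad\text{for }1/2\le\beta<1 ,
\end{equation}
with positive constants independent of $v,v'$. For $k=\lceil1/|u|\rceil\le2/|u|$, the supports of $x$ and $x_{ku}$ are disjoint. Hence $2\norm x_{L^1}\le k\norm h_{L^1}$. As $x$ takes finitely many values, $|h|^2$ is bounded below by a fixed positive multiple of $|h|$. This gives the first bound. A projection of an ellipse is a multiple of $g(s)=\sqrt{(r^2-(s-s_0)^2)_+}$, and $g'\in L^{2\beta}(\R)$. Thus
\[
\norm{g-g(\cdot-t)}_{L^2}^2\le(2\norm g_\infty)^{2-2\beta}\norm{g'}_{L^{2\beta}}^{2\beta}|t|^{2\beta}.
\]
Since $w\ge1$ on $[-1/2,1/2]$, the second bound follows.

(a) Suppose that the method converges at $x_v$ and $x_{v'}$. Lemma~\ref{lem:two}(b) with $h_1=\Ao^+\Ao h$ and $t\to0$ gives $\norm h\le\Lambda\norm{\Ao^+}\norm{\Ao h}$. By \eqref{eq:shift} with $\beta=3/4$, the distance $|v-v'|$ is bounded below. The shifts lie in a bounded set, so there are finitely many. The method $\So_\delta=(\Id+\No)\Ao^+$ is Lipschitz on signals and converges on $\M_\No$, which gives the second statement.

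(b) The moments of $x$ of order at most two are bounded linear functionals of $\Ao x$. This is because the powers $\langle\cdot,\theta_j\rangle^k$, $k\le2$, span the polynomials of degree at most two.

In the first family, the shift is an affine function of the first moments. In the second, write $G=v+\Sigma^{1/2}D$. The mass of $c\mathbf 1_G$ is $c\,|D|\sqrt{\det\Sigma}$, its centroid is $v$, and its covariance is $\Sigma/4$. So $(c,v,\Sigma)$ is a smooth function of the moments, and it stays in a compact set on which $c>0$ and $\Sigma$ is positive definite. In both cases, the parameters are therefore Lipschitz functions of $\Ao x$.

A change of size $\eta$ in the parameters changes each ellipse by a set of area $\mathcal O(\eta)$, and hence changes $x$ by $\mathcal O(\eta^{1/2})$ in $\X$. It follows that
\[
\norm{x-x'}\le C\norm{\Ao x-\Ao x'}^{1/2}\qquad\text{for all }x,x'\in\mathcal P .
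\]
Let $\So_ty$ be any $x'\in\mathcal P$ with $\norm{\Ao x'-y}\le t$, if there is one. On $\mathcal P$ we get $\bar e_\So(x,t)\le C(2t)^{1/2}$ for all $t$, and so $\tau_\al(x)\le C'\sqrt\al$. The first claim follows from \eqref{eq:fit}, \eqref{eq:basic} and Theorem~\ref{thm:main}. As there are at most six parameters, $\Ao\mathcal P$ is covered by $\mathcal O(\delta^{-12})$ closed sets of diameter at most $\delta$. The second claim follows from \eqref{eq:cover} and \eqref{eq:train} with $p=1$.

(c) Both families contain all small translates of some phantom. For a uniform rate $\delta^\kappa$, Lemma~\ref{lem:two}(a) and \eqref{eq:shift} give $|u|^{1/2}=\mathcal O(|u|^{\beta\kappa})$ for every $\beta\in[1/2,1)$. Hence $\kappa\le1/2$. Now let the error be at most $C\delta^{1/2}$, and let $\Lambda_\delta$ be the Lipschitz constant of $\So_\delta\circ\Ao$. Lemma~\ref{lem:two}(b) with $h_1=\Ao^+\Ao h$ gives
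\[
c_0|u|^{1/2}\le2C\delta^{1/2}+\Lambda_\delta\norm{\Ao^+}C_\beta|u|^\beta .
\]
For $|u|=(4C/c_0)^2\delta$, this bounds $\Lambda_\delta$ below by a positive multiple of $\delta^{1/2-\beta}$.
\end{proof}

\subsection{Discussion}

Part (a) shows that the convergence theorem of \cite{SAH} cannot cover even one Shepp--Logan type phantom at an unknown position. The obstruction is local. By \eqref{eq:shift}, if $\No\colon\X\to\ker(\Ao)$ is any map such that $\M_\No$ contains all small translates of a phantom $x$, then $\No$ is not calm at $\Ao^+\Ao x$.

Stable RegNets allow ordinary Lipschitz constants of order $\al^{-1/2}$, which is $\delta^{-1/2}$ in part (b). By part (c), this exponent cannot be lowered.

\section{Conclusion}\label{sec:concl}

We have analyzed RegNets whose networks are uniformly Lipschitz with respect to the scaled graph norm \eqref{eq:norm}. They amplify noise at the same order as the underlying classical regularization. They realize every admissible set and every concave pointwise rate that any method realizes, and their optimal mean H\"older rates can be learned from noise-free samples. Uniformly Lipschitz RegNets are optimal among methods that are Lipschitz on signals, but that class is too small for images with edges at unknown positions.

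The training result concerns the procedure of Definition~\ref{def:train}. It does not cover stochastic gradient descent for a U-net, and we do not claim that its sample size is optimal. Both questions remain open, as does a numerical comparison.

\end{document}
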